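# The Optimal Oracle Constant in m-out-of-n Bandwidth Selection for Density-Weighted Average Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-out-of-$n$ bootstrap uses $n$ observations to learn the best bandwidth for a sample of size $m$, and its justification rests on an expansion of the bias. This paper asks how well any method can do the same job without that expansion. The setting is the density-weighted average derivative in dimension $d\ge2$, with a higher-order kernel, a bounded response and density, and Sobolev smoothness $\beta\in[1,1+d/4)$. The mean squared error at the selected bandwidth is compared, in probability and over a shrinking range of bandwidths, with that of an oracle charged for the monotone envelope of the bias. Let $m=\lfloor n^\delta\rfloor$ and $\delta_*=(8\beta-4)/(4\beta+d)$. The smallest attainable ratio is $1$ for $\delta<\delta_*$, exactly $3$ for $\delta_*<\delta<1$, and infinite for $\delta=1$. The ratio $3$ is attained by a rule that replaces the bootstrap bias estimate with the radius of a smallest enclosing ball. When $\delta>\delta_*$, a rule based on the bootstrap bias estimate and a suitably undersmoothed pilot has ratio exactly $9$.

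JEL Classification: C14

KEYWORDS: Bandwidth selection, average derivatives, $m$-out-of-$n$ bootstrap, oracle inequality, Lepski's method

## 1 Introduction

This paper concerns the choice of bandwidth for the average derivative estimator of Powell et al. (1989). The standard approach assumes that the bias is asymptotically a multiple of a known power of the bandwidth, and then estimates the multiple. It is taken by Härdle and Tsybakov (1993), Powell and Stoker (1996) and Cattaneo et al. (2010).

Goh (2007) divides the task in two. The $n$ observations are first used to minimize a bootstrap estimate of the mean squared error at a smaller sample size $m$. The minimizer is then rescaled to sample size $n$. The second step needs a power law for the bias, but the definition of the first makes no reference to one. It is natural to ask whether the first step works without it, and how large $m$ may be. For density estimation, Stone (1984) showed that cross-validation is asymptotically optimal for every bounded density, even at $m=n$.

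For average derivatives the answer is different. As $m$ grows, the best possible ratio to the oracle's risk jumps from $1$ to $3$, and it is infinite at $m=n$. In the middle range the data reveal how the mean of the estimator moves with the bandwidth, but not where the estimand lies relative to that path. The bootstrap places the estimand at one end of the observed path. The optimal rule proposed here uses only the size of the path.

The closest work on average derivatives is that of Schafgans and Zinde-Walsh (2010), who adapt to unknown smoothness at the level of rates. Oracle inequalities against a monotone bound on the bias come from the method of Lepski (1991), of which the present rule is a relative. Mathé (2006) and Su et al. (2020) give general versions with explicit constants, using a bound on the stochastic error in place of the standard deviation. For quadratic functionals at $m=n$, Efromovich and Low (1996) showed that adaptation has a logarithmic cost; see also Giné and Nickl (2008) and Cleanthous et al. (2024). The infinite ratio found here at $m=n$ is an instance of that phenomenon. The main contribution is the exact constant in the middle range, together with a rule attaining it. The question is in the spirit of Bousquet et al. (2019), who find optimal constants for density estimation in total variation.

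Section 2 describes the estimator, Section 3 states the results, and Section 4 proves the theorems. Section 5 concludes. The remaining proofs are in the appendix.

### A word on notation

Throughout, $d\ge2$ and $\gamma=d+2$. The Euclidean norm is $|\cdot|$, the $L^2$ Sobolev space of order $q$ is $H^q$, and $\mathcal F$ is the Fourier transform. For a kernel $K$, write $K_h=h^{-d}K(\cdot/h)$, and let convolution with $K_0$ be the identity. The letter $C$ denotes constants not depending on $n$, $m$ or $h$. The notation $a_n\ll b_n$ means $a_n=o(b_n)$.

## 2 Density-weighted average derivatives

Let $X_i=(Y_i,Z_i)\in\mathbb R\times\mathbb R^d$ be iid with law $P$. Let $f$ be the density of $Z$, and put $\mu(z)=f(z)E[Y|Z=z]$. The estimand and the estimator are

$$\theta_0=-2E[Y\nabla f(Z)],\qquad \hat\theta_n(h)=\binom n2^{-1}\sum_{i<j}g(X_i,X_j,h),$$

where $g(X_i,X_j,h)=-\nabla K_h(Z_i-Z_j)(Y_i-Y_j)$. For functions $\phi,\psi$, define

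$$T_{\phi,\psi}(h)=-2\int\psi\,(K_h*\nabla\phi)=-\frac{2}{(2\pi)^d}\int i\omega\,\mathcal FK(h\omega)\,\mathcal F\phi(\omega)\,\overline{\mathcal F\psi(\omega)}\,d\omega. \tag{1}$$

For even $K$ one has $\theta(h)\equiv E\hat\theta_n(h)=T_{f,\mu}(h)$ and $\theta_0=T_{f,\mu}(0)$. Write

$$b(h)=\theta(h)-\theta_0,\qquad B(h)=\sup_{0<u\le h}|b(u)|,\qquad V_m(h)=E|\hat\theta_m(h)-\theta(h)|^2.$$

The mean squared error at sample size $m$ is $M_m(h)=|b(h)|^2+V_m(h)$.

## 3 Main Results

### 3.1 Setup and assumptions

The following conditions are in force throughout.

**Assumption 1.** *$K$ is even, twice continuously differentiable, and integrates to one. Its moments of orders $1,\dots,\alpha-1$ vanish, for an integer $\alpha$ with $2\alpha>\gamma$. The kernel and its first two derivatives are $O((1+|u|)^{-d-\alpha-1})$.*

**Assumption 2.** *For a fixed $\beta\in[1,1+d/4)$, $P$ belongs to the class $\mathcal P_\beta$ of laws for which $Y$ and $f$ are bounded, $\mathrm{Var}(Y|Z)>0$ almost surely, and $f,\mu\in H^\beta$.*

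The condition $2\alpha>\gamma$ is the usual one on the order of the kernel. Set

$$s=2\beta-1,\qquad \delta_*=\frac{4s}{2s+\gamma}=\frac{8\beta-4}{4\beta+d}\in(0,1).$$

Since $|1-\mathcal FK(\omega)|\le C\min(1,|\omega|^\alpha)$ and $s<\gamma/2<\alpha$, equation (1) gives

$$B(h)\le Ch^s,\qquad \sup_{h\ge0}|T_{\phi,\psi}(h)|\le C\|\phi\|_{H^q}\|\psi\|_{H^{1-q}}\quad(q\in\mathbb R). \tag{2}$$

No expansion of the bias is assumed.

Bandwidths range over $\mathcal H_m=(0,\bar h_m]$, where $\bar h_m=m^{-1/(2\alpha)}$. The upper limit corresponds to condition (13) of Goh (2007). The lower limit imposed there is dropped, because rough laws call for smaller bandwidths.

Define

$$\Sigma=E|\nabla\mu(Z)-Y\nabla f(Z)-\theta_0|^2,\qquad Q=2E[f(Z)\mathrm{Var}(Y|Z)]\int|\nabla K|^2.$$

Following Powell and Stoker (1996), estimate $Q$ by

$$\hat Q=h_0^\gamma\binom n2^{-1}\sum_{i<j}|g(X_i,X_j,h_0)|^2,\qquad h_0=n^{-1/\gamma}.$$

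Put $v_m(h)=2Qm^{-2}h^{-\gamma}$ and $\hat v(h)=2\hat Qm^{-2}h^{-\gamma}$.

**Lemma 1.** *The constants $\Sigma$ and $Q$ are positive, and $\hat Q\to_pQ$. As $m,n\to\infty$,*

$$V_m(h)=(1+o(1))\{4\Sigma/m+v_m(h)\}\quad\text{uniformly on }\mathcal H_m, \tag{3}$$

$$\sup_{n^{-2}\le h\le1}\frac{|\hat\theta_n(h)-\theta(h)|^2}{n^{-1}+n^{-2}h^{-\gamma}}=O_p(\log n). \tag{4}$$

*Proof.* See Appendix A.1. □

A *selector* is a sequence of $\mathcal H_m$-valued statistics $\hat h$ based on $X_1,\dots,X_n$. It may be randomized and may depend on $\beta$. It is judged by $M_m(\hat h)$, the mean squared error that it delivers on a fresh sample of size $m$. The benchmark is

$$M_m^*=\inf_{h\in\mathcal H_m}\{B(h)^2+V_m(h)\}.$$

**Definition.** *A selector attains the factor $\kappa$ if $P[M_m(\hat h)>\kappa'M_m^*]\to0$ for every $\kappa'>\kappa$ and every $P\in\mathcal P_\beta$.*

**Remark 1.** Using $B$ in place of $|b|$ prevents the oracle from exploiting accidental zeros of the bias. The two are asymptotically equivalent when the bias follows a power law. Theorem 3 shows that some such convention is needed.

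### 3.2 Two selectors

Let $\mathcal G=[n^{-2},\bar h_m]$ and $\eta=m/n$. For $h\in\mathcal G$ define

$$F_h(t)=\max_{n^{-2}\le u\le h}\{|\hat\theta_n(u)-t|^2-\eta\hat v(u)\},\qquad \rho(h)=\min_{t\in\mathbb R^d}F_h(t).$$

The term $\eta\hat v$ discounts the noise at very small bandwidths. Apart from it, $\rho(h)$ is the squared radius of the smallest ball containing all the estimates with bandwidth in $[n^{-2},h]$. The *enclosing-ball selector* is

$$\hat h_m\in\arg\min_{h\in\mathcal G}\{2\rho(h)+\hat v(h)\}. \tag{5}$$

It requires neither $\beta$ nor a pilot estimate of $\theta_0$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, $m\to\infty$ and $m\log n/n\to0$. For every $\epsilon>0$,*

$$B(\hat h_m)^2+v_m(\hat h_m)\le(3+\epsilon)\inf_{h\in\mathcal H_m}\{B(h)^2+v_m(h)\}+O_p\Big(\frac{\log n}{n}\Big). \tag{6}$$

*In particular, $\hat h_m$ attains the factor $3$.*

When the bias does have the usual expansion, the same selector recovers the optimal full-sample bandwidth.

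**Corollary 1.** *Suppose in addition that $b(h)=Sh^\alpha+o(h^\alpha)$ with $S\ne0$, and that $m=O(\sqrt n)$. Let $h_{n,opt}=\{\gamma Q/(\alpha|S|^2n^2)\}^{1/(2\alpha+\gamma)}$. Then*

$$\hat h_m\Big(\frac{m}{\sqrt2\,n}\Big)^{2/(2\alpha+\gamma)}\Big/h_{n,opt}\to_p1.$$

*Proof.* See Appendix A.2. □

The bootstrap bias estimate of Goh (2007, eq. (28)) is $\hat\theta_n(h)-\hat\theta_n(h_n)$, for a deterministic pilot bandwidth $h_n$. Combining it with the same variance term as in (5) gives the *pilot selector*

$$\tilde h_m\in\arg\min_{h_n\le h\le\bar h_m}\{|\hat\theta_n(h)-\hat\theta_n(h_n)|^2+\hat v(h)\}. \tag{7}$$

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $m=\lfloor n^\delta\rfloor$ with $0<\delta<1$. Let $h_n\in\mathcal H_m$ satisfy $m\log n\ll n^2h_n^\gamma$.*

*(a) If $h_n^{2s}\ll1/m$, then $M_m(\tilde h_m)/\inf_{\mathcal H_m}M_m\to_p1$.*

*(b) If $h_n\ll m^{-2/(2s+\gamma)}$, then $\tilde h_m$ attains the factor $9$. If also $\delta>\delta_*$, it attains no smaller factor.*

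The pilot given by $h_n^\gamma=m(\log n)^2/n^2$ satisfies (a) when $\delta<\delta_*$. It satisfies (b) when $\delta<2/(3-\delta_*)$, a number that exceeds both $\delta_*$ and $2/3$.

### 3.3 Selection of the resample size

The main result describes what can be achieved at each resample size.

**Theorem 3.** *Suppose that Assumptions 1–2 hold and $m=\lfloor n^\delta\rfloor$.*

*(a) If $0<\delta<\delta_*$, the smallest attainable factor is $1$.*

*(b) If $\delta_*<\delta<1$, the smallest attainable factor is $3$. If $M_m^*$ is replaced by $\inf_{\mathcal H_m}M_m$, no finite factor is attainable.*

*(c) If $\delta=1$, no finite factor is attainable.*

**Remark 2.** The lower bounds hold for every kernel satisfying Assumption 1. They exhibit a fixed law, with a binary response, at which the selector fails with probability above $1/3$ for infinitely many $n$.

**Remark 3.** For $\beta=1$ the threshold is $\delta_*=4/(d+4)$. At the resample size $m=\lfloor\sqrt n\rfloor$ recommended by Goh (2007), the optimal factor is then $1$ for $d=2,3$ and $3$ for $d\ge5$. In the latter case the pilot selector with $h_n=n^{-1/\gamma}\log n$ has factor exactly $9$.

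## 4 Proofs of Theorems 1–3

### 4.1 Upper bounds

The constant $3$ comes from a deterministic inequality.

**Lemma 2.** *Write $\hat h=\hat h_m$. For every $t\in\mathbb R^d$ and $h\in\mathcal G$,*

$$(1-2\eta)\hat v(\hat h)\le2F_h(t)+\hat v(h). \tag{8}$$

*If $h\le u\le\hat h$, then also*

$$|\hat\theta_n(u)-t|^2+\hat v(\hat h)\le3\{F_h(t)+(1+\eta)\hat v(h)\}. \tag{9}$$

*Proof.* Inequality (8) follows from (5), since $\rho(\hat h)\ge-\eta\hat v(\hat h)$ and $\rho(h)\le F_h(t)$.

The function $F_h(t)-|t|^2$ is convex. Hence $F_h$ has a unique minimizer $c_h$, and $F_h(t)\ge\rho(h)+|t-c_h|^2$ for all $t$. For $h\le u\le\hat h$ we have $F_h\le F_{\hat h}$ and $\hat v(u)\le\hat v(h)$, so

$$\begin{aligned}
|\hat\theta_n(u)-c_{\hat h}|^2&\le\rho(\hat h)+\eta\hat v(h),\\
|c_{\hat h}-c_h|^2&\le\rho(\hat h)-\rho(h),\\
|c_h-t|^2&\le F_h(t)-\rho(h).
\end{aligned}$$

By (5), $2\{\rho(\hat h)-\rho(h)\}\le\hat v(h)-\hat v(\hat h)$. The three right-hand sides therefore sum to at most $F_h(t)+(1+\eta)\hat v(h)-\hat v(\hat h)$. The Cauchy–Schwarz inequality gives (9). □

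*Proof of Theorem 1.* Fix $\epsilon>0$. We have $n^{-2}u^{-\gamma}=\eta^2\hat v(u)/(2\hat Q)$ and $\eta\log n\to0$. By Lemma 1 there is $r_n=O_p(\log n/n)$ such that, with probability tending to one,

$$(1+\epsilon^{-1})|\hat\theta_n(u)-\theta(u)|^2\le r_n+\eta\hat v(u)\quad\text{for all }u\in\mathcal G. \tag{10}$$

On this event, $F_h(\theta_0)\le(1+\epsilon)B(h)^2+r_n$ for every $h\in\mathcal G$.

If $\hat h\le h$, then $B(\hat h)\le B(h)$, and (8) gives

$$B(\hat h)^2+(1-2\eta)\hat v(\hat h)\le(3+2\epsilon)B(h)^2+\hat v(h)+2r_n.$$

Now let $\hat h>h$. If $B(\hat h)=B(h)$, it suffices to note that $\hat v(\hat h)\le\hat v(h)$. Otherwise $B(\hat h)=|b(u)|$ for some $u\in[h,\hat h]$, and (9) and (10) give

$$B(\hat h)^2+\hat v(\hat h)\le3(1+\epsilon)\{(1+\epsilon)B(h)^2+r_n+(1+\eta)\hat v(h)\}+r_n+\eta\hat v(h).$$

Bandwidths below $n^{-2}$ do not affect the infimum in (6), since $v_m(n^{-2})\to\infty$. As $\eta\to0$, $\hat Q\to_pQ$ and $\epsilon$ is arbitrary, (6) follows. The last assertion follows from (3), because $\log n/n\ll1/m$. □

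*Proof of the upper bounds in Theorem 2.* By (4), $\sup_{h_n\le h\le1}|\hat\theta_n(h)-\theta(h)|=o_p(m^{-1/2})$. Put $N(h)=\{|b(h)|^2+v_m(h)\}^{1/2}$. As for minimum distance estimates (Yatracos, 1985), (7) and the triangle inequality give

$$N(\tilde h_m)\le|b(h_n)|+(1+o_p(1))\{|b(h)-b(h_n)|^2+v_m(h)\}^{1/2}+o_p(m^{-1/2}), \tag{11}$$

uniformly in $h\in[h_n,\bar h_m]$.

In case (a), $b(h_n)=o(m^{-1/2})$ by (2). It follows that $N(h_n)\le N(h)+o(m^{-1/2})$ for $h<h_n$. Hence $N(\tilde h_m)\le(1+o_p(1))\inf_{\mathcal H_m}N+o_p(m^{-1/2})$, and (3) gives the claim.

In case (b), the right side of (11) is at most $(3+o_p(1))\{B(h)^2+v_m(h)\}^{1/2}+o_p(m^{-1/2})$. Taking $h=m^{-2/(2s+\gamma)}$ shows that $M_m^*=O(m^{-\delta_*})$, whereas $v_m(h_n)\gg m^{-\delta_*}$. Bandwidths below $h_n$ are therefore irrelevant to $M_m^*$, and (3) gives the factor $9$. □

### 4.2 A binary response submodel

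Let $I=[0,1]^d$, and fix a density $f_0\in C_c^\infty$ equal to $1/2$ on $I$. Let $\mathcal S$ consist of the pairs $(f,\mu)$ such that $\int f=1$, and $f-f_0$ and $\mu$ are smooth, supported in $I$, and of supremum norm less than $1/8$. Identify such a pair with the law on $\{-1,1\}\times\mathbb R^d$ with density $(f(z)+y\mu(z))/2$.

Let $\bar{\mathcal S}$ be the closure of $\mathcal S$ when both components are given the norm $\|\cdot\|_{H^\beta}+\|\cdot\|_\infty$. This is a complete metric space contained in $\mathcal P_\beta$. Appendix A.1 shows that Lemma 1 also holds along convergent sequences in $\bar{\mathcal S}$, with the constants $\Sigma$ and $Q$ of the limit.

**Lemma 3.** *Fix a selector and $\kappa>0$, and let $\pi_n(P)=P[M_m(\hat h)>\kappa M_m^*]$. Suppose that every $P\in\mathcal S$ is the limit of laws $P_n\in\mathcal S$ with $\liminf\pi_n(P_n)\ge1/2$. Then some $P\in\bar{\mathcal S}$ has $\pi_n(P)>1/3$ for infinitely many $n$. The same holds with $\inf_{\mathcal H_m}M_m$ in place of $M_m^*$.*

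*Proof.* For fixed $m$ and $h$, the quantities $b(h)$, $B(h)$ and $V_m(h)$ are continuous on $\bar{\mathcal S}$. Both benchmarks are therefore upper semicontinuous. Convergence in $\bar{\mathcal S}$ implies convergence in total variation, so Fatou's lemma shows that $\pi_n$ is lower semicontinuous. The sets $\bigcup_{n\ge k}\{\pi_n>1/3\}$ are thus open, and they are dense by hypothesis. Baire's theorem completes the proof. □

The next two lemmas show that the bias can trace out any prescribed curve. Let $\mathcal C_0$ be the space of continuous maps $[0,\infty)\to\mathbb R^d$ vanishing at infinity, with the supremum norm. Let $\mathcal D=\Delta^\gamma C_c^\infty$, where $\Delta$ is the Laplacian.

**Lemma 4.** *The set $\{T_{\phi,\psi}:\phi,\psi\in\mathcal D\}$ is dense in $\mathcal C_0$.*

*Proof.* See Appendix A.3. □

**Lemma 5.** *Fix $p\in\mathcal C_0$ and $\epsilon>0$. For $\sigma>0$ and small $\ell>0$, there is a finite family of pairs $(\Phi,\Psi)$ of smooth functions, supported in $I$ and with zero integrals, having the following properties. The constants do not depend on $\sigma$, $\ell$ or the pair.*

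*(a) $\sup_{h\ge0}|T_{\Phi,\Psi}(h)-\sigma p(h/\ell)|\le\epsilon\sigma$.*

*(b) $\Phi$ and $\Psi$ have supremum norms at most $C\sqrt{\sigma\ell}$. Their $H^q$ norms are at most $C_q\sqrt{\sigma\ell}\,\ell^{-q}$ for $q\ge0$ and for $q=-2\gamma$.*

*(c) Suppose that $P=(f,\mu)$ and all the laws $(f+\Phi,\mu+\Psi)$ lie in $\mathcal S$. Let $\Lambda$ be the density, relative to $P^{\otimes n}$, of the uniform mixture of their $n$-fold products. Then $E_P\Lambda^2\le\exp(Cn^2\sigma^2\ell^\gamma)$, with $C$ not depending on $P$.*

*Proof.* See Appendix A.4. □

Suppose now that $\delta>\delta_*$. Fix $P=(f,\mu)\in\mathcal S$, $\lambda>0$ and $\tau\in(\delta_*/2,\delta/2)$. Because $\tau>\delta_*/2$, there is a number $\tau'$ with $2(1-\tau)/\gamma<\tau'<\tau/s$. Define $\sigma$, $\ell$ and $\ell'$ by

$$\sigma=n^{-\tau},\qquad v_m(\ell)=\lambda\sigma^2,\qquad \ell'=n^{-\tau'}.$$

Then $\ell\asymp(m\sigma)^{-2/\gamma}$, and

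$$m\sigma^2\to\infty,\qquad \sigma^{1/s}\ll\ell'\ll\ell\ll m^{-1/\gamma}\ll\bar h_m,\qquad n^2\sigma^2(\ell')^\gamma\to0. \tag{12}$$

A perturbation at scale $\ell$ will shape the bias. A second one, at scale $\ell'$, will move $\theta_0$ without being detected.

**Proposition 1.** *Fix $p\in\mathcal C_0$ and $\epsilon>0$. There are laws $P_n\in\mathcal S$ with the following property. For each $x\in\mathbb R^d$ there are finite families $\mathcal A_n(x)\subset\mathcal S$, converging uniformly to $P$, whose uniform mixture of $n$-fold products is within $o(1)$ of $P_n^{\otimes n}$ in total variation. For large $n$, uniformly over $\mathcal A_n(x)$ and $h=u\ell\in\mathcal H_m$,*

$$\begin{aligned}
|b(h)/\sigma-(p(u)-x)|&\le\epsilon\qquad\text{if }h\ge\ell',\\
B(h)/\sigma&\le\max_{0\le w\le u}|p(w)-x|+\epsilon,\\
V_m(h)/\sigma^2&=(1+o(1))\lambda u^{-\gamma}+o(1).
\end{aligned}$$

*Proof.* Apply Lemma 5 twice, with tolerance $\epsilon/5$. Let $(\Phi,\Psi)$ be one pair for the path $p$ at scale $\ell$. Let $(\Phi',\Psi')$ run through the family for the path $u\mapsto(x-p(0))(1-u)_+$ at scale $\ell'$. Set

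$$P_n=(f+\Phi,\mu+\Psi),\qquad \mathcal A_n(x)=\{(f+\Phi+\Phi',\mu+\Psi+\Psi')\}.$$

The perturbations have supremum norms $o(1)$ and squared $H^\beta$ norms $O(\sigma(\ell')^{-s})=o(1)$. These laws therefore lie in $\mathcal S$ for large $n$ and converge to $P$. The total variation bound follows from Lemma 5(c), applied at $P_n$, and (12). The variance formula follows from (3) and (12).

For the bias, expand $T$ bilinearly. By (2) and Lemma 5(b), a term pairing $f$ or $\mu$ with a perturbation is $O(\ell^{2\gamma})=O(m^{-2})$. A term pairing the two scales is $O(\sigma\sqrt{\ell'/\ell})$, using the $H^1$ norm at scale $\ell$ and the $L^2$ norm at scale $\ell'$. Since $f$ and $\mu$ are smooth,

$$|T_{f,\mu}(h)-T_{f,\mu}(0)|\le Ch^\alpha\le Cm^{-1/2}\quad\text{on }\mathcal H_m.$$

All these terms are $o(\sigma)$. Up to an error of at most $4\epsilon/5+o(1)$, therefore,

$$b(h)/\sigma=p(h/\ell)-x+(x-p(0))(1-h/\ell')_+.$$

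For $h\ge\ell'$ the last term vanishes. For $h<\ell'$ the right side has norm at most $|p(0)-x|+o(1)$. Both bias bounds follow. □

### 4.3 Lower bounds

Identify the plane of the first two coordinates of $\mathbb R^d$ with $\mathbb C$.

*Proof of Theorem 3(a).* Theorem 2(a) gives the factor $1$, since $\inf M_m\le M_m^*$. For $P\in\mathcal S$, a bandwidth with $m^{-1/\gamma}\ll h\ll\bar h_m$ shows that $M_m^*\sim4\Sigma/m$. By (3), $\inf M_m\ge(1-o(1))4\Sigma/m$, so no smaller factor is attainable. □

*Proof of Theorem 3(b).* Theorem 1 gives the factor $3$. For the converse, apply Proposition 1 with $\lambda=2$ and

$$p(u)=\begin{cases}2,&u\le1,\\ 1+\exp\{i\pi(u-1)/\epsilon\},&1\le u\le1+\epsilon,\\ 0,&u\ge1+\epsilon.\end{cases}$$

Given a selector, let $E_n=\{\hat h\le(1+\epsilon)\ell\}$. In the following, risks are measured in units of $\sigma^2$ and terms that are $o(1)$ are omitted.

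* On $\mathcal A_n(1)$ we have $|p(u)-1|\equiv1$. Taking $h=\bar h_m$ gives $M_m^*\le(1+\epsilon)^2$. On $E_n$ we have $M_m(\hat h)\ge(1-\epsilon)^2+2(1+\epsilon)^{-\gamma}$. This includes the case $\hat h<\ell'$, where the variance alone diverges.
* On $\mathcal A_n(3)$, taking $h=\ell$ gives $M_m^*\le(1+\epsilon)^2+2$. Off $E_n$ we have $M_m(\hat h)\ge(3-\epsilon)^2$.

Both ratios tend to $3$ as $\epsilon\to0$. The mixtures over $\mathcal A_n(1)$ and $\mathcal A_n(3)$ are within $o(1)$ of each other. Hence the probability of $E_n$ under the first and that of its complement under the second sum to $1-o(1)$. For any $\kappa<3$ and small enough $\epsilon$, some member of the two families thus has $\pi_n\ge1/2-o(1)$. Lemma 3 completes the argument.

For the second assertion, use the same path with $\lambda=\epsilon$. On $\mathcal A_n(0)$ we have $\inf M_m\le\epsilon^2$, while $M_m(\hat h)\ge\epsilon(1+\epsilon)^{-\gamma}$ on $E_n$. On $\mathcal A_n(2)$ we have $\inf M_m\le\epsilon^2+\epsilon$, while $M_m(\hat h)\ge(2-\epsilon)^2$ off $E_n$. Both ratios diverge as $\epsilon\to0$, and the same argument applies. □

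*Proof of Theorem 3(c).* The argument uses many scales at once, as in Spokoiny (1996). Fix $\kappa$ and $P=(f,\mu)\in\mathcal S$, and choose $A>1$ with $(A-1)^2>3\kappa$. Let $p$ equal $A$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between.

Take distinct $\tau_1,\dots,\tau_k\in(\delta_*/2,1/2)$. Define $\sigma_j=n^{-\tau_j}$, and define $\ell_j$ by $v_n(\ell_j)=\sigma_j^2$. Then $\sigma_j^{1/s}\ll\ell_j\ll n^{-1/\gamma}$. Let $\mathcal A_{n,j}$ be the family $(f+\Phi,\mu+\Psi)$ given by Lemma 5 for $(p,\sigma_j,\ell_j)$, with tolerance $1/4$.

As in Proposition 1, these laws converge to $P$, and for large $n$ they satisfy

$$|b(h)/\sigma_j-(p(h/\ell_j)-A)|\le1\quad\text{on }\mathcal H_n.$$

Taking $h=\ell_j$ gives $M_n^*\le3\sigma_j^2$. For a small constant $c>0$, we have $M_n(h)>3\kappa\sigma_j^2$ outside $I_j=(c\ell_j,2\ell_j)$, because of the variance below $I_j$ and the bias above it.

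Since $n^2\sigma_j^2\ell_j^\gamma=2Q$, Lemma 5(c) bounds the second moment of each mixture density by a constant $C_1$ not depending on $k$. The intervals $I_j$ are eventually disjoint, so $P[\hat h\in I_j]\le1/k$ for some $j$. By the Cauchy–Schwarz inequality, the corresponding mixture gives this event probability at most $\sqrt{C_1/k}$. Take $k\ge4C_1$ and apply Lemma 3. □

*Proof of the lower bound in Theorem 2(b).* Let $L>2$, and define $p$ as follows.

* It equals $2$ on $[0,1]$, moves linearly to $4+5\epsilon$ on $[1,2]$, and stays there until $u=L$.
* It equals $2+(2+5\epsilon)\exp\{i\pi(u-L)\}$ on $[L,L+1]$.
* It moves linearly from $-5\epsilon$ to $0$ on $[L+1,L+2]$, and vanishes thereafter.

Apply Proposition 1 with $\lambda=5\cdot2^\gamma$ and $x=3$, and consider any sequence of laws from $\mathcal A_n(3)$.

By (12), $n^2(\ell')^\gamma\ll m$, so $\ell'\ll h_n$. Also $v_m(\ell)\ll m^{-\delta_*}\ll v_m(h_n)$, so $h_n\ll\ell$. By (4), uniformly in $h\in[h_n,\bar h_m]$, the vector $\{\hat\theta_n(h)-\hat\theta_n(h_n)\}/\sigma$ is therefore within $2\epsilon+o_p(1)$ of $p(h/\ell)-2$.

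Measure the criterion in (7) in units of $\sigma^2$, omitting terms that are $o_p(1)$. It is at least $5$ for $h\le2\ell$, at least $(2+3\epsilon)^2$ for $2\ell\le h\le(L+1)\ell$, and at most $(2+2\epsilon)^2$ at $\bar h_m$. For small $\epsilon$, it follows that $\tilde h_m>(L+1)\ell$ with probability tending to one. On that event,

$$M_m(\tilde h_m)\ge(3-\epsilon)^2\sigma^2.$$

On the other hand, taking $h=L\ell$ gives

$$M_m^*\le\{(1+6\epsilon)^2+\lambda L^{-\gamma}+o(1)\}\sigma^2.$$

The ratio approaches $9$ as $\epsilon\to0$ and $L\to\infty$, and Lemma 3 applies. □

## 5 Conclusion

In the Sobolev model studied here, tuning for a sample smaller than the one observed is what makes a constant-factor guarantee possible. Below the threshold exponent $\delta_*$ the bootstrap bias estimate is enough to match the oracle. For exponents between $\delta_*$ and $1$ a factor of $3$ is unavoidable, and the enclosing-ball selector attains it. With $m=O(\sqrt n)$, that selector also yields the optimal full-sample bandwidth whenever the usual bias expansion holds.

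The optimal factor at $\delta=\delta_*$ has not been determined, although Theorem 1 bounds it by $3$. The lower bounds of $3$ and $9$ use the freedom of the bias to move in a plane. They do not cover $d=1$ or the average density, for which the optimal constants may be smaller.

## A Proofs not given in the main text

### A.1 Proof of Lemma 1

The projection of $g$ at $(y,z)$ is

$$\bar g_h(y,z)=(K_h*\nabla\mu)(z)-y\,(K_h*\nabla f)(z).$$

Put $\Sigma(h)=E|\bar g_h-\theta(h)|^2$. Since $Y$ and $f$ are bounded and $f,\mu\in H^1$, $\Sigma(h)$ is bounded and tends to $\Sigma$ as $h\to0$. Moreover $\Sigma\ge E[\mathrm{Var}(Y|Z)|\nabla f(Z)|^2]$. This is positive, because $f$ is not constant and $\nabla f=0$ almost everywhere on $\{f=0\}$.

With $\mu_2(z)=f(z)E[Y^2|Z=z]$,

$$h^\gamma E|g|^2=2\iint|\nabla K(u)|^2\{\mu_2(z)f(z-hu)-\mu(z)\mu(z-hu)\}\,dz\,du.$$

This is bounded, and it tends to $Q>0$ by continuity of translation in $L^2$. Now (3) follows from Hoeffding's formula

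$$V_m(h)=\frac4m\Sigma(h)+\frac{2}{m(m-1)}\{E|g|^2-|\theta(h)|^2-2\Sigma(h)\}.$$

The kernel of the U-statistic $\hat Q$ is nonnegative, is at most $Ch_0^{-d}$, and has mean $Q+o(1)$. Hence $\mathrm{Var}\,\hat Q\le C/(nh_0^d)\to0$.

Let $W(h)=\hat\theta_n(h)-\theta(h)$. Then $hW'(h)$ is the same centred statistic with $K$ replaced by $\tilde K=-dK-u\cdot\nabla K$. This function is even and integrable, and $\nabla\tilde K\in L^2$. The preceding bounds therefore give

$$E|W(h)|^2+E|hW'(h)|^2\le C(n^{-1}+n^{-2}h^{-\gamma}).$$

On each interval $[a,2a]$,

$$\sup|W|^2\le C\int_a^{2a}\{|W(h)|^2+|hW'(h)|^2\}\frac{dh}h.$$

Summing over $O(\log n)$ dyadic intervals shows that the supremum in (4) has expectation $O(\log n)$.

On $\bar{\mathcal S}$ we have $\mu_2=f$. The displayed formulas show that $\theta(h)$, $\Sigma(h)$ and $h^\gamma E|g|^2$ are locally Lipschitz in $(f,\mu)$, uniformly in $h$. The constants $C$ are locally bounded. This gives the extension to convergent sequences in $\bar{\mathcal S}$. □

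### A.2 Proof of Corollary 1

Let $\Gamma(h)=|S|^2h^{2\alpha}/2+v_m(h)$. Its minimum is of order $m^{-4\alpha/(2\alpha+\gamma)}\gg\log n/n$. Fix $\epsilon\in(0,1)$. Taking $t=\theta_0+Sh^\alpha/2$ and using (10) gives, uniformly on $\mathcal G$,

$$\rho(h)\le(1+\epsilon)|S|^2h^{2\alpha}/4+o_p(\Gamma(h)).$$

If $\epsilon h\ge n^{-2}$, retaining only $u=h$ and $u=\epsilon h$ in $F_h$ gives

$$\rho(h)\ge\tfrac14|\hat\theta_n(h)-\hat\theta_n(\epsilon h)|^2-\eta\hat v(\epsilon h)=(1-\epsilon^\alpha)^2|S|^2h^{2\alpha}/4+o_p(\Gamma(h)).$$

The final lower bound also holds for smaller $h$, where $\rho(h)\ge-\eta\hat v(h)$ and $h^{2\alpha}\ll v_m(h)$.

Since $\epsilon$ is arbitrary, $(2\rho+\hat v)/\Gamma\to_p1$ uniformly on $\mathcal G$. Hence $\hat h_m$ is asymptotically equivalent to the minimizer $\{2\gamma Q/(\alpha|S|^2m^2)\}^{1/(2\alpha+\gamma)}$ of $\Gamma$, which eventually lies in $\mathcal G$. Rescaling gives the result. □

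### A.3 Proof of Lemma 4

Assumption 1 gives $|K_h(z)|\le Ch(h+|z|)^{-d-1}$. For $\phi,\psi\in C_c^\infty$ and large $D$, it follows that

$$\sup_{h\ge0}\sum_{j\in\mathbb Z^d\setminus\{0\}}|T_{\phi(\cdot-Dj),\psi}(h)|\le C\sup_{h>0}\sum_{j\ne0}\frac{h}{(h+D|j|)^{d+1}}\le CD^{-d}. \tag{13}$$

Each $T_{\phi,\psi}$ belongs to $\mathcal C_0$ by (1). By (13), adding a distant translate of one pair to another approximately adds their paths. The closure of the set in question is therefore a linear space.

It remains to show that a finite $\mathbb R^d$-valued measure $\nu$ on $[0,\infty)$ annihilating this space is zero. The argument is the one familiar from Wiener's Tauberian theorem. Put

$$G(\omega)=\omega\cdot\int\mathcal FK(h\omega)\,\nu(dh),$$

a continuous function bounded by $C|\omega|$. Fix a nonzero $\phi\in\mathcal D$. By (1), the square integrable function $G\,|\omega|^{2\gamma}\mathcal F\phi$ is orthogonal to $\mathcal F\psi_0$ for every $\psi_0\in C_c^\infty$, so it vanishes. Since $\mathcal F\phi$ is analytic, $G\equiv0$.

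Let $\xi$ be a coordinate vector, and put $k(t)=\mathcal FK(t\xi)$ and $\nu_\xi=\xi\cdot\nu$. Then

$$\int k(th)\,\nu_\xi(dh)=0\quad\text{for all }t>0.$$

Letting $t\to\infty$ shows that $\nu_\xi(\{0\})=0$.

The function $k_1(t)=k(t)-k(2t)$ is $O(\min(t,1/t))$. Its Mellin transform $R(w)=\int_0^\infty t^{w-1}k_1(t)\,dt$ is thus analytic for $|\mathrm{Re}\,w|<1$, and $R(0)=\log2$ by Frullani's formula. Fubini's theorem gives

$$R(i\vartheta)\int h^{-i\vartheta}\,\nu_\xi(dh)=0\quad\text{for all real }\vartheta.$$

The zeros of $R$ are isolated and the integral is continuous in $\vartheta$, so the integral vanishes identically. It is the Fourier transform of the image of $\nu_\xi$ under the logarithm. Hence $\nu_\xi=0$ for every $\xi$. □

### A.4 Proof of Lemma 5

The construction uses bumps with random signs, as in Bickel and Ritov (1988). By Lemma 4, choose $\phi=\Delta^\gamma\phi_0$ and $\psi=\Delta^\gamma\psi_0$ with $\|T_{\phi,\psi}-p\|_\infty\le\epsilon/2$. Let $U$ be a ball containing the supports of $\phi_0$ and $\psi_0$. Choose $D$ so that the balls $U+Dj$ are disjoint and (13) is at most $\epsilon/2$.

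Let $J=\{j\in\mathbb Z^d:\ell(U+Dj)\subset I\}$, so that $|J|\asymp\ell^{-d}$. Define $a>0$ by $a^2\ell^{d-1}|J|=\sigma$, so that $a^2\asymp\sigma\ell$. For $\zeta\in\{-1,1\}^J$ set

$$\Phi(z)=a\sum_{j\in J}\zeta_j\phi(z/\ell-Dj),\qquad \Psi(z)=a\sum_{j\in J}\zeta_j\psi(z/\ell-Dj).$$

(a) By scaling,

$$T_{\Phi,\Psi}(h)=a^2\ell^{d-1}\sum_{j,j'\in J}\zeta_j\zeta_{j'}T_{\phi(\cdot-D(j-j')),\psi}(h/\ell).$$

The diagonal terms sum to $\sigma T_{\phi,\psi}(h/\ell)$. By (13), the others contribute at most $\epsilon\sigma/2$.

(b) The bounds for the supremum norm and for integer $q\ge0$ follow from disjointness of the supports. Interpolation gives all $q\ge0$. Each of $\Phi$ and $\Psi$ is $\ell^{2\gamma}\Delta^\gamma$ applied to a function of $L^2$ norm $O(a)$, which gives $q=-2\gamma$.

(c) The density $\varrho$ of $P$ is at least $1/8$ on $\{-1,1\}\times I$. The perturbed densities $\varrho_\zeta$ therefore satisfy

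$$\int\frac{\varrho_\zeta\varrho_{\zeta'}}{\varrho}=1+\sum_{j\in J}\zeta_j\zeta_j'w_j,\qquad 0\le w_j\le Ca^2\ell^d,$$

where the $w_j$ do not depend on the signs. The left side is nonnegative. Averaging its $n$th power over independent uniform $\zeta$ and $\zeta'$ gives

$$E_P\Lambda^2\le\prod_{j\in J}\cosh(nw_j)\le\exp(Cn^2a^4\ell^d)\le\exp(Cn^2\sigma^2\ell^{d+2}).\qquad\square$$
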